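\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}

\begin{document}

\title{Fundamental Limits of Linear Coded Caching with Many Users:\\ The Exact Tradeoff Outside a Bounded Memory Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caching schemes with uncoded prefetching perform well at large memory, and schemes with coded prefetching improve on them at small memory. Whether either kind is exactly optimal has remained largely unknown when users far outnumber files. We study this question for linear codes and worst-case demands, with the number of files $N$ fixed and the number of users tending to infinity. Let $\Phi(M)=\sum_{i=1}^N(1-M/N)^i$ be the limiting rate of uncoded prefetching at memory $M$. For every $N$, we show that the optimal linear rate is exactly $\Phi(M)$ above a memory window contained in $[\sqrt N-15,\sqrt N+13]$, and exactly $\Phi^{-1}(M)$ below it. Inside the window we determine it to within $O(N^{-1/2})$. The second curve is achieved by exchanging the roles of caches and transmissions. The entire limiting tradeoff is obtained for linear codes with two files, and, for every $N$, when delivery is linear and does not mix files. For two files we also find the exact linear tradeoff for every finite number of users when $M\geq 3/4$.
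\end{abstract}

\section{Introduction}

Data stored near the users ahead of time need not be sent when the network is busy. If several users share a link, their caches can also be designed so that one transmission is useful to many of them.

Maddah-Ali and Niesen \cite{MN} formalized this problem as follows. A server has $N$ files of equal size, and each of $K$ users has a cache that can hold $M$ files. The caches are filled in a prefetching phase, before the requests are known. In the delivery phase each user requests a file, and the server multicasts a message of size at most $R$ files, from which every user must decode its request. The problem is to find the optimal tradeoff between $M$ and $R$.

Yu, Maddah-Ali and Avestimehr found this tradeoff under uncoded prefetching \cite{YMA}, and showed that it is within a factor of about two of the unrestricted optimum \cite{YMA2}. Coded prefetching does better at small memory \cite{CFL,TC,GV}. Zhang and Tian \cite{ZT} connected the two approaches. They showed that the delivery of the Tian-Chen scheme \cite{TC} can be obtained by decomposing the transmissions of \cite{MN,YMA} file by file, and that partial decompositions give new operating points. They also noticed that the rate values of \cite{TC} are the memory values of \cite{YMA}, and left open whether this has an explanation.

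We start from this last observation. As $K\to\infty$, the tradeoff region becomes symmetric in $M$ and $R$, and the symmetry exchanges file-by-file prefetching with file-by-file delivery. Together with a new outer bound, this leads to the following results, in which
\begin{align}
\Phi(M)\triangleq\sum_{i=1}^N\Big(1-\frac MN\Big)^i,\qquad \mu_N\triangleq\min\Big\{\frac N2,\ \sqrt N+13\Big\}.\label{eqn:Phi}
\end{align}
\begin{itemize}
\item For every fixed $N\geq2$ and $K\to\infty$, the optimal rate of linear codes is $\Phi(M)$ for $M\geq\mu_N$, and $\Phi^{-1}(M)$ for $M\leq\Phi(\mu_N)$. The remaining window has length at most $28$ for all $N$, and in it the rate is determined to within $O(N^{-1/2})$. For $N=2$ we obtain the whole curve.
\item If the delivery is linear and fully decomposed, the limiting optimal rate is $\Phi^{-1}(M)$ for all $N$ and $M$, even with nonlinear prefetching. In this class the Tian-Chen scheme is asymptotically optimal for $N=2$, but not for any $N\geq3$.
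\item For $N=2$ and every finite $K$, memory sharing between the schemes of \cite{YMA} and \cite{TC} is optimal among linear codes when $M\geq3/4$.
\end{itemize}
To our knowledge, no point of the limiting curve with $0<M<N$ has been determined in the literature for any $N\geq 2$, even for linear codes.

Section \ref{sec:pre} reviews earlier results and two tools. The symmetry and the resulting code are given in Section \ref{sec:sym}, and the main results are stated in Section \ref{sec:main}. The outer bounds are proved in Sections \ref{sec:proof} and \ref{sec:two}. Section \ref{sec:con} concludes, and the appendix contains one elementary estimate.

\section{Relevant Results and Preliminaries}\label{sec:pre}

\subsection{Caching Codes and Linear Codes}

Write $I_n=\{1,\ldots,n\}$, and let $N\geq2$. The files $W_1,\ldots,W_N$ are independent and uniform on $\F^F$, where $\F$ is a finite field. The library $W=(W_1,\ldots,W_N)$ is thus uniform on $V=V_1\oplus\cdots\oplus V_N$, with $V_n=\F^F$. Let $\pi_n$ be the projection onto $V_n$, and let $V_S=\bigoplus_{n\in S}V_n$. Entropies are measured in units of one file, and for a vector space $U$ we write $|U|\triangleq(\dim U)/F$.

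An \emph{$(M,R)$ code} consists of cache contents $Z_k$, $k\in I_K$, and transmissions $X_{\vec d}$, $\vec d\in I_N^K$. They are functions of $W$ taking at most $(\#\F)^{MF}$ and $(\#\F)^{RF}$ values, respectively, and $(Z_k,X_{\vec d})$ must determine $W_{d_k}$.

The \emph{prefetching is linear} if each $Z_k$ is a linear function of $W$. Its kernel $A_k\subseteq V$ then satisfies $|A_k|\geq N-M$. Linear prefetching is \emph{file-by-file} if each stored symbol involves only one file, so that $A_k=\bigoplus_n(A_k\cap V_n)$. Linear delivery and file-by-file linear delivery are defined in the same way. The fully decomposed delivery of \cite{ZT} is of the latter kind. A \emph{linear code} is linear in both phases. A linear map is also linear over the prime subfield, so we assume that $\F$ is a prime field.

Let $R_K(M)$ be the infimum of $R$ over linear $(M,R)$ codes for $K$ users, over all fields and file sizes. Deleting a user leaves a valid code, so $R_K(M)$ is nondecreasing in $K$. We write
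\[
R_\infty(M)\triangleq\lim_{K\to\infty}R_K(M).
\]
The \emph{limiting optimal rate} of the other classes of codes above is defined likewise.

\subsection{Existing Schemes Using Uncoded Prefetching}

In \cite{MN}, file $W_n$ is split into segments $W_{n,\mathcal S}$ indexed by the $t$-subsets $\mathcal S$ of $I_K$, and the users in $\mathcal S$ store $W_{n,\mathcal S}$. The server sends $\oplus_{k\in\mathcal B}W_{d_k,\mathcal B\setminus k}$ for each $(t+1)$-subset $\mathcal B$. It is shown in \cite{YMA} that one may choose a leader among the users requesting each file, and omit all sets $\mathcal B$ containing no leader. For $K\geq N$ this gives binary linear codes with
\begin{align}
(M,R)=\Bigg(\frac{Nt}K,\ \sum_{i=1}^N\binom{K-i}{t}\Big/\binom Kt\Bigg),\qquad t=0,\ldots,K.\label{eqn:YMA}
\end{align}
For $t=\lfloor KM/N\rfloor$ and $K\to\infty$, the rate tends to $\Phi(M)$. Note that $\Phi$ is a convex decreasing bijection of $[0,N]$.

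\subsection{Existing Schemes Using Coded Prefetching}

For $K\geq N$, the Tian-Chen scheme \cite{TC} achieves
\begin{align}
(M,R)=\bigg(\frac tK+(N-1)\frac{t(t-1)}{K(K-1)},\ \frac{N(K-t)}K\bigg),\qquad t=0,\ldots,K.\label{eqn:TC}
\end{align}
It is linear, has file-by-file delivery, and can be realized in characteristic two \cite{ZT}. The case $t=1$ is due to Chen, Fan and Letaief \cite{CFL}. As $t/K\to p$, the pair (\ref{eqn:TC}) tends to
\begin{align}
(M,R)=\big(p+(N-1)p^2,\ N(1-p)\big).\label{eqn:TClim}
\end{align}
The inner bound of \cite{ZT} contains both (\ref{eqn:YMA}) and (\ref{eqn:TC}). The codes of G\'omez-Vilardeb\'o \cite{GV} give further points with $M\leq N/K$.

\subsection{Existing Outer Bounds}

For $K\geq N$, the cut-set bound is tight when $M\leq1/K$ \cite{CFL} and when $M\geq N-N/K$ \cite{MN}. Further exact segments are known when $K\leq2N-1$ \cite{KRJ}. For $N=2$, Tian \cite{Tian} solved the case $K=3$, the range $M\geq2/3$ for $K=4$, and the range $M\geq2-4/K$ for all $K\geq 3$. For $N=2$ and $K\geq5$, the interval $1/K<M<2-4/K$ is listed as open in \cite{Tun}. These results cover nonlinear codes, but for fixed $N$ their ranges shrink to the endpoints as $K$ grows. Bounds specific to linear codes were developed for $N=K=3$ in \cite{CX,FT}.

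\subsection{Harder--Narasimhan Filtrations and a Brascamp--Lieb Inequality}\label{subsec:HN}

The two lemmas below are known, and we include proofs of the forms we need. Let $A_k$ be finitely many subspaces of a finite vector space, let $\gamma_k\geq0$, and put $f(T)=\sum_k\gamma_k|T\cap A_k|$. This function is supermodular:
\[
f(T+T')+f(T\cap T')\geq f(T)+f(T').
\]
For a subspace $Y$ and a real number $\theta$, define
\[
h_\theta(T)\triangleq f(T)-\theta|T|,\qquad \Psi_\theta(Y)\triangleq\max_{T\subseteq Y}h_\theta(T).
\]
By supermodularity the sum of two maximizers is a maximizer. Denote the largest one by $Y^\theta$. These subspaces form the Harder--Narasimhan filtration of $Y$ \cite{HN,FW}.

\begin{lemma}\label{lem:HN}
There are subspaces $0=C_0\subset\cdots\subset C_l=Y$ and slopes $\sum_k\gamma_k\geq\lambda_1>\cdots>\lambda_l\geq0$ such that $Y^\theta=C_j$ when exactly $j$ slopes are at least $\theta$. With $v_j=|C_j|-|C_{j-1}|$,
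\begin{align}
f(C_j)-f(C_{j-1})=\lambda_jv_j,\qquad \Psi_\theta(Y)=\int_\theta^\infty|Y^\sigma|\,d\sigma.\label{eqn:HN1}
\end{align}
Both $C_{j-1}$ and $C_j$ maximize $h_{\lambda_j}$ among the subspaces of $Y$. Moreover,
\begin{align}
h_\theta(T)\leq\int_\theta^\infty|T\cap Y^\sigma|\,d\sigma\qquad\text{for all $T\subseteq Y$ and all real $\theta$}.\label{eqn:HN2}
\end{align}
\end{lemma}

\begin{proof}
Let $\theta<\theta'$, $T=Y^\theta$ and $T'=Y^{\theta'}$. Supermodularity gives
\[
h_\theta(T+T')+h_{\theta'}(T\cap T')\geq h_\theta(T)+h_{\theta'}(T')+(\theta'-\theta)(|T'|-|T\cap T'|),
\]
so $T'\subseteq T$. Also $Y^\theta=Y$ for $\theta\leq0$, and $Y^\theta=0$ for $\theta>\sum_k\gamma_k$. The function $\theta\mapsto\Psi_\theta(Y)$ is convex and piecewise linear, with left derivative $-|Y^\theta|$. Let the $\lambda_j$ be its breakpoints. By continuity, the maximizers on both sides of a breakpoint are maximizers at the breakpoint. This proves all claims except (\ref{eqn:HN2}).

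For $T\subseteq Y$ put $T_j=T\cap C_j$. By supermodularity, and because $C_{j-1}$ maximizes $h_{\lambda_j}$,
\[
f(T_j)-f(T_{j-1})\leq f(T_j+C_{j-1})-f(C_{j-1})\leq\lambda_j(|T_j|-|T_{j-1}|).
\]
Summing over $j$ gives (\ref{eqn:HN2}) for $\theta=0$. The general case follows because $|T\cap Y^\sigma|\leq|T|$, with equality for $\sigma\leq0$.
\end{proof}

The next lemma is an entropy form of the discrete Brascamp--Lieb inequality \cite{Christ}. The proof uses the doubling argument familiar from \cite{GN}.

\begin{lemma}\label{lem:BL}
Suppose the $A_k$ are subspaces of a finite vector space $Q$ over a prime field. For every real $\lambda$ and every random vector $\xi$ in $Q$,
\[
\sum_k\gamma_kH(\xi\mid\xi\bmod A_k)-\lambda H(\xi)\leq\Psi_\lambda(Q).
\]
\end{lemma}

\begin{proof}
Call the left side $\Lambda(\xi)$. Among its maximizers choose $\xi$ of largest entropy. Let $\xi'$ be an independent copy and put $\zeta=\xi+\xi'$. Then
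\[
2H(\xi)=H(\zeta)+H(\xi\mid\zeta),\qquad 2H(\xi\bmod A_k)\geq H(\zeta\bmod A_k)+H(\xi\bmod A_k\mid\zeta).
\]
Thus $2\Lambda(\xi)$ is at most $\Lambda(\zeta)$ plus the average of $\Lambda$ over the conditional laws of $\xi$ given $\zeta$. Hence $\zeta$ is also a maximizer, and $H(\zeta)\leq H(\xi)=H(\zeta\mid\xi')$. So $\zeta$ is independent of $\xi'$, and the law of $\xi$ is invariant under translation by differences of points in its support. Therefore $\xi$ is uniform on a coset of an additive subgroup $T$. Over a prime field $T$ is a subspace, and $\Lambda(\xi)=h_\lambda(T)$.
\end{proof}

\section{A Hidden Symmetry and Transposed Codes}\label{sec:sym}

\subsection{A Hidden Symmetry}

A decoder uses one cache and one transmission, and it does not matter which is which. Aravind, Sarvepalli and Thangaraj \cite{AST} used this fact to exchange memory and rate in demand-private schemes with two files and two users. In the present problem the exchange is possible for every $N$, if the number of users is allowed to change.

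\begin{lemma}[Transposition]\label{lem:trans}
An $(M,R)$ code for $N^K$ users yields an $(R,M)$ code for $K$ users. The caches of the new code are transmissions of the old code, and its transmissions are caches of the old code.
\end{lemma}

\begin{proof}
Label the old users by the vectors $\vec d\in I_N^K$. For $k\in I_K$, let $\vec e_k$ be the demand in which each old user $\vec d$ requests file $d_k$. New user $k$ stores $X_{\vec e_k}$, and on demand $\vec d$ the new server sends $Z_{\vec d}$. These two determine $W_{d_k}$.
\end{proof}

Thus the set of pairs achievable for all $K$ is symmetric about the line $M=R$, both for linear codes and for unrestricted codes.

\subsection{A New Code Example}

Transposing (\ref{eqn:YMA}) gives the following binary code. Segments are indexed by $t$-subsets $\mathcal S$ of the set $I_N^K$ of \emph{demand vectors}. User $k$ stores
\[
\oplus_{\vec d\in\mathcal B}W_{d_k,\mathcal B\setminus\vec d}
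\]
for each $(t+1)$-subset $\mathcal B$ that contains a constant vector; the constant vectors serve as leaders. On demand $\vec d$, the server sends uncoded all segments $W_{n,\mathcal S}$ with $\vec d\in\mathcal S$. As $K\to\infty$ and $t/N^K\to1-p$, the memory-rate pair tends to
\begin{align}
(M,R)=\big(p+p^2+\cdots+p^N,\ N(1-p)\big),\label{eqn:mirror}
\end{align}
which is the curve $M=\Phi(R)$. We therefore have
\begin{align}
R_\infty(M)\leq\min\{\Phi(M),\Phi^{-1}(M)\}.\label{eqn:inner}
\end{align}

For $N=2$, (\ref{eqn:mirror}) coincides with (\ref{eqn:TClim}). For $N\geq3$ and $0<p<1$ it uses strictly less memory. For example, with $N=3$ and $R=3/2$ it needs $M=7/8$. In the same limit the Tian-Chen scheme needs $M=1$, and uncoded prefetching needs $M\approx0.926$. We shall see that the pair $(7/8,3/2)$ is optimal for linear codes.

\section{The Optimal Memory-Rate Tradeoff of Linear Codes}\label{sec:main}

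\subsection{A New Outer Bound}

Fix $q\in(0,1)$, and for $s\in I_N$ define
\begin{align}
r_s\triangleq\sum_{i=1}^sq^i,\qquad r_s'\triangleq\sum_{i=1}^siq^{i-1},\qquad
\eta_s\triangleq\Big(1+\frac1{r_s}-\frac1s\Big)^{-1},\qquad \omega_s\triangleq\prod_{i=s}^{N-1}\eta_i.
\end{align}
We have $q\leq\eta_s\leq1$. The second inequality says that $r_s\leq s$. The first is equivalent to
\begin{align}
q^s+s(1-q)q^{s-1}\leq1,\label{eqn:binom}
\end{align}
which holds because the left side is a sum of two binomial probabilities.

\begin{definition}
For $2\leq s\leq N$ let $c_s\triangleq\frac{s-r_s'}{s(s-1)}$. The number $q$ is \emph{admissible} if $\sum_{s=2}^N\omega_sc_s\geq0$.
\end{definition}

\begin{theorem}\label{thm:outer}
Let $K\geq N\geq2$ and $q\in(0,1)$. Consider an $(M,R)$ code with linear prefetching and arbitrary delivery. If $q$ is admissible, or if the prefetching is file-by-file, then
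\begin{align}
R\geq r_N+r_N'\Big(1-\frac MN-q\Big)-\frac{N^2}{\sqrt{\lfloor K/N\rfloor}}.\label{eqn:outer}
\end{align}
\end{theorem}

The first two terms in (\ref{eqn:outer}) form the tangent line of $\Phi$ at $N(1-q)$. The theorem is proved in Section \ref{sec:proof}, and the next lemma in the appendix.

\begin{lemma}\label{lem:adm}
Every $q\in(0,1)$ with $N(1-q)\geq\mu_N$ is admissible. Moreover, $\Phi(\mu_N)\geq\max\{1-2^{-N},\sqrt N-15\}$.
\end{lemma}

\subsection{The Tradeoff with Many Users}

\begin{theorem}\label{thm:main}
For every $N\geq2$, the limiting optimal rate of linear codes satisfies
\[
R_\infty(M)=\begin{cases}\Phi^{-1}(M),&0\leq M\leq\Phi(\mu_N),\\ \Phi(M),&\mu_N\leq M\leq N.\end{cases}
\]
The first equality remains true if only the delivery is required to be linear, and the second if only the prefetching is. For $\Phi(\mu_N)<M<\mu_N$,
\begin{align}
0\leq\Phi(M)-R_\infty(M)\leq\frac{N(\mu_N-M)^2}{M^3}=O(N^{-1/2}).\label{eqn:gap}
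\end{align}
\end{theorem}

\begin{proof}
Achievability is (\ref{eqn:inner}). Let $\mu_N\leq x<N$, and take $q=1-x/N$. By Theorem \ref{thm:outer} and Lemma \ref{lem:adm}, a pair that is achievable with linear prefetching for all $K$ satisfies
\begin{align}
R\geq\Phi(x)+\Phi'(x)(M-x).\label{eqn:tangent}
\end{align}
Taking $x=M$ proves the second equality for $M<N$.

By Lemma \ref{lem:trans}, a pair that is achievable with linear delivery for all $K$ satisfies (\ref{eqn:tangent}) with $M$ and $R$ exchanged. If $0<M\leq\Phi(\mu_N)$, take $x=\Phi^{-1}(M)$. Then $0\geq\Phi'(x)(R-x)$, so $R\geq x$. The case $M=0$ follows by monotonicity, and $M=N$ is trivial.

Finally, (\ref{eqn:gap}) follows from (\ref{eqn:tangent}) at $x=\mu_N$, Taylor's theorem, and $\Phi''(y)\leq2N/y^3$. The order estimate uses $\sqrt N-15\leq M\leq\mu_N\leq\sqrt N+13$.
\end{proof}

\begin{corollary}
For $N=2$, the limiting optimal rate of linear codes is
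\[
R_\infty(M)=\begin{cases}3-\sqrt{1+4M},&0\leq M\leq3/4,\\ 7/4-M,&3/4\leq M\leq1,\\ (2-M)(4-M)/4,&1\leq M\leq2.\end{cases}
\]
\end{corollary}

\begin{proof}
Here $\mu_2=1$ and $\Phi(1)=3/4$, so Theorem \ref{thm:main} gives the outer pieces. At $x=1$, (\ref{eqn:tangent}) reads $M+R\geq7/4$. Memory sharing between $(3/4,1)$ and $(1,3/4)$ attains this bound.
\end{proof}

In the interior of the middle piece the rate is below both $\Phi$ and $\Phi^{-1}$. So the window cannot simply be removed from Theorem \ref{thm:main}.

\begin{corollary}
Let $N\geq2$ and $0\leq M\leq N$. With file-by-file linear prefetching and arbitrary delivery, the limiting optimal rate is $\Phi(M)$. With file-by-file linear delivery and arbitrary prefetching, it is $\Phi^{-1}(M)$.
\end{corollary}

\begin{proof}
For the first class, Theorem \ref{thm:outer} gives (\ref{eqn:tangent}) for every $x\in(0,N)$. Transposition maps the second class into the first. Both converses now follow as in Theorem \ref{thm:main}. The codes (\ref{eqn:YMA}) and their transposes belong to the respective classes.
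\end{proof}

\subsection{Two Files and Finitely Many Users}

Put $\delta_t=\frac{t(K-t)}{K(K-1)}$ and $t_0=\lfloor K/2\rfloor$. For $N=2$, the points (\ref{eqn:YMA}) and (\ref{eqn:TC}) are, respectively,
\[
\mathsf U_t=\Big(\frac{2t}K,\ 2-\frac{2t}K-\delta_t\Big),\qquad \mathsf C_t=\Big(\frac{2t}K-\delta_t,\ 2-\frac{2t}K\Big).
\]

\begin{theorem}\label{thm:two}
For $N=2$ and $K\geq2$, every linear $(M,R)$ code satisfies
\begin{align}
M+R&\geq2-\delta_{t_0},\label{eqn:two1}\\
K(3K-2t-3)M+2K(K-1)R&\geq4K(K-1)-2t(t+1),\qquad t=t_0,\ldots,K-1.\label{eqn:two2}
\end{align}
Consequently, on the interval $[2t_0/K-\delta_{t_0},\,2]$, which contains $[3/4,2]$, the graph of $R_K$ is the polygonal line through $\mathsf C_{t_0},\mathsf U_{t_0},\mathsf U_{t_0+1},\ldots,\mathsf U_K$.
\end{theorem}

The case $t=K-2$ of (\ref{eqn:two2}) is the bound of Tian \cite{Tian}, which holds for all codes. Theorem \ref{thm:two} is proved in Section \ref{sec:two}.

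\section{Proof of the New Outer Bound}\label{sec:proof}

The converses for uncoded prefetching \cite{WTP,YMA} reveal files and caches in turn, and rely on the overlap between uncoded caches. Coded caches need not overlap in this way. Instead of a cache, we reveal the library modulo a randomly chosen member of a Harder--Narasimhan filtration. This is nearly as informative as a typical cache about any transmission, and it has the required overlap with the caches.

\subsection{The Random Demand}

Fix a code with linear prefetching and kernels $A_1,\ldots,A_K$. Unless stated otherwise, $h_\theta$, $\Psi_\theta$ and $Y^\theta$ refer to the function $f=\alpha$, where
\[
\alpha(Y)\triangleq\frac1K\sum_{k=1}^K|Y\cap A_k|.
\]
All slopes then lie in $[0,1]$, and (\ref{eqn:HN1}) gives $\int_0^1|Y^\theta|\,d\theta=\alpha(Y)$. Write $Y[n]\triangleq Y\cap\ker\pi_n$, and define
\begin{align}
\Gamma(Y)\triangleq\sum_{n=1}^N\big(|Y|-|Y[n]|\big)-|Y|,\qquad
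\Delta(Y)\triangleq\sum_{n=1}^N\big(\alpha(Y)-\alpha(Y[n])\big)-\alpha(Y).\label{eqn:GD}
\end{align}
Here $\Gamma(Y)$ is the normalized codimension of $Y$ in $\bigoplus_n\pi_nY$, and $\Delta(Y)$ is the average of $\Gamma(Y\cap A_k)$. Both are therefore nonnegative. For file-by-file prefetching, $\Delta(V)=0$.

Let $g=\lfloor K/N\rfloor$ and $\epsilon=1/(4\sqrt g)$. Choose disjoint sets $G_1,\ldots,G_N$ of $g$ users each, uniformly at random. Users in $G_n$ request file $n$, and the remaining users request file $1$. Let $X$ be the resulting transmission, and put
\[
\rho(Y)\triangleq\E\,H(X\mid W\bmod Y)=|Y|-\E\,H(W\mid X,\ W\bmod Y).
\]
The entropies are computed for a fixed demand, and the expectation is over the sets $G_n$. Clearly $\rho(V)\leq R$.

\subsection{Three Auxiliary Lemmas}

The first lemma compares the caches of a random group with the filtration. The comparison must be uniform in the conditioning variable, because $X$ depends on the groups.

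\begin{lemma}[Sampling]\label{lem:sample}
Fix a subspace $Y\subseteq V$. There are numbers $\epsilon_G$, indexed by the $g$-subsets $G\subseteq I_K$ and of average at most $\epsilon|Y|$, with the following property. For every $G$ and every function $J$ of $W$, the function $\beta(U)=H(W\mid J,\ W\bmod U)$ satisfies
\begin{align}
\frac1g\sum_{k\in G}\beta(A_k\cap Y)\leq\int_0^1\beta(Y^\theta)\,d\theta+\epsilon_G.\label{eqn:sample}
\end{align}
\end{lemma}

\begin{proof}
Take $C_j$ and $\lambda_j$ from Lemma \ref{lem:HN}. Put $Q_j=C_j/C_{j-1}$, $A_{kj}=(A_k\cap C_j)+C_{j-1}$, and $\bar A_{kj}=A_{kj}/C_{j-1}$. Define
\[
\epsilon_{G,j}=\max_{U\subseteq Q_j}\Big(\frac1g\sum_{k\in G}|U\cap\bar A_{kj}|-\lambda_j|U|\Big),\qquad\epsilon_G=\sum_j\epsilon_{G,j}.
\]
The pair $(W\bmod U,\,W\bmod U')$ is equivalent to $W\bmod(U\cap U')$, and each of its members determines $W\bmod(U+U')$. Submodularity of entropy thus shows that $\beta$ is supermodular. Hence
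\begin{align}
\beta(A_k\cap C_j)-\beta(A_k\cap C_{j-1})\leq\beta(A_{kj})-\beta(C_{j-1}).\label{eqn:graded}
\end{align}
Given the values of $J$ and $W\bmod C_j$, the variable $W\bmod C_{j-1}$ is a translate of a random vector $\xi$ in $Q_j$. Averaged over these values, $H(\xi)$ is $\beta(C_j)-\beta(C_{j-1})$, and $H(\xi\mid\xi\bmod\bar A_{kj})$ is the right side of (\ref{eqn:graded}). Lemma \ref{lem:BL} therefore gives
\[
\frac1g\sum_{k\in G}\big[\beta(A_k\cap C_j)-\beta(A_k\cap C_{j-1})\big]\leq\lambda_j\big[\beta(C_j)-\beta(C_{j-1})\big]+\epsilon_{G,j}.
\]
Summing over $j$ proves (\ref{eqn:sample}).

It remains to show that $\E\,\epsilon_{G,j}\leq\epsilon|Q_j|$ for uniform $G$. Fix $j$, and abbreviate $Q=Q_j$, $\bar A_k=\bar A_{kj}$, $\lambda=\lambda_j$. If $U\subseteq Q$ has preimage $\tilde U\subseteq C_j$, then
\begin{align}
\frac1K\sum_k|U\cap\bar A_k|=\alpha(\tilde U)-\alpha(C_{j-1})\leq\lambda|U|,\label{eqn:ss}
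\end{align}
because $C_{j-1}$ maximizes $h_\lambda$. Draw users $k_1,\ldots,k_g$ independently and uniformly, and put
\[
f_i(U)=\sum_{m\leq i}|U\cap\bar A_{k_m}|,\qquad\psi_i(\tau)=\max_{U\subseteq Q}\big(f_i(U)-\tau|U|\big).
\]
Let $Q_i^\sigma$ be the filtration of $Q$ for the function $f_i$. By (\ref{eqn:HN2}) at $\tau-1$ and (\ref{eqn:HN1}),
\begin{align*}
f_{i+1}(U)-\tau|U|&\leq\psi_i(\tau)+\int_{\tau-1}^\tau\big(|U\cap Q_i^\sigma|+|U\cap\bar A_{k_{i+1}}|-|U|\big)\,d\sigma\\
&\leq\psi_i(\tau)+\int_{\tau-1}^\tau|Q_i^\sigma\cap\bar A_{k_{i+1}}|\,d\sigma.
\end{align*}
The last expression does not depend on $U$. Averaging over $k_{i+1}$, and using (\ref{eqn:ss}) and (\ref{eqn:HN1}), we get
\[
\E[\psi_{i+1}(\tau)\mid k_1,\ldots,k_i]\leq(1-\lambda)\psi_i(\tau)+\lambda\psi_i(\tau-1).
\]
Since $\psi_0(\tau)=|Q|(-\tau)^+$, induction gives $\E\psi_g(\tau)\leq|Q|\,\E(\mathrm{Bin}(g,\lambda)-\tau)^+$. In particular,
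\[
\frac1g\E\psi_g(g\lambda)\leq\frac{|Q|}{2g}\sqrt{g\lambda(1-\lambda)}\leq\epsilon|Q|.
\]

We pass to sampling without replacement as in Hoeffding \cite{Hoef}. Extend $\{k_1,\ldots,k_g\}$ uniformly at random to a $g$-set $G$. By symmetry $G$ is uniform, and given $G$ the multiplicity vector of the sample has mean equal to the indicator vector of $G$. Now $\psi_g(g\lambda)/g$ is a convex function of the multiplicity vector, and its value at that indicator is $\epsilon_{G,j}$. Jensen's inequality completes the proof.
\end{proof}

The second lemma contains the only use of decodability.

\begin{lemma}[Decoding]\label{lem:decode}
Let $Y\subseteq V_S$, where $S$ consists of $s\geq1$ files. For every $n\in S$,
\begin{align}
\rho(Y)\geq\alpha(Y)-\alpha(Y[n])+\int_0^1\rho\big(Y[n]^\theta\big)\,d\theta-\epsilon(s-1).\label{eqn:step}
\end{align}
If in addition $Y^{\eta_s}=Y$, then
\begin{align}
\rho(Y)\geq\frac{r_s}s|Y|-\epsilon N^2.\label{eqn:stop}
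\end{align}
\end{lemma}

\begin{proof}
For a fixed demand let $\beta(U)=H(W\mid X,\ W\bmod U)$, and let
\[
\beta_n(U)=H(W\mid X,W_n,\ W\bmod U)=\beta(U[n]).
\]
Let $k\in G_n$. The variable $W\bmod(A_k\cap Y)$ determines $Z_k$, and together with $X$ it determines $W_n$. Hence
\[
\beta(A_k\cap Y[n])=\beta_n(A_k\cap Y)=\beta(A_k\cap Y)\geq|A_k\cap Y|-H(X\mid W\bmod Y).
\]
Averaging over $k\in G_n$ and over the groups gives
\begin{align}
\alpha(Y)-\rho(Y)\leq\E\,\frac1g\sum_{k\in G_n}\beta(A_k\cap Y[n])=\E\,\frac1g\sum_{k\in G_n}\beta_n(A_k\cap Y).\label{eqn:dec}
\end{align}
Apply Lemma \ref{lem:sample} to $Y[n]$ with $J=X$. The middle term of (\ref{eqn:dec}) is then at most
\[
\int_0^1\big(|Y[n]^\theta|-\rho(Y[n]^\theta)\big)\,d\theta+\epsilon(s-1),
\]
which proves (\ref{eqn:step}).

Now suppose $Y^\eta=Y$, where $\eta=\eta_s$. Apply Lemma \ref{lem:sample} to $Y$ with $J=(X,W_n)$, and use $\beta_n(Y^\theta)\leq|Y^\theta|$ for $\theta>\eta$. The last term of (\ref{eqn:dec}) is then at most $\eta\,\E\beta_n(Y)+\alpha(Y)-\eta|Y|+\epsilon s$. Thus
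\[
\rho(Y)\geq\eta\big(|Y|-\E\beta_n(Y)\big)-\epsilon s,\qquad n\in S.
\]
Since $W\bmod Y$ determines all files outside $S$,
\[
\sum_{n\in S}\big(\beta(Y)-\beta_n(Y)\big)=\sum_{n\in S}H(W_n\mid X,\ W\bmod Y)\geq\beta(Y).
\]
Summing the previous bound over $n\in S$, and using $\E\beta(Y)=|Y|-\rho(Y)$, we obtain
\[
\big(s-(s-1)\eta\big)\rho(Y)\geq\eta|Y|-\epsilon s^2.
\]
The coefficient on the left is at least $1$, and it equals $s\eta/r_s$ by the definition of $\eta_s$. This proves (\ref{eqn:stop}).
\end{proof}

Iterating (\ref{eqn:step}) produces sequences of the following kind. Given an ordering $n_1,\ldots,n_N$ of the files and thresholds $\theta_1,\ldots,\theta_{N-1}\in[0,1]$, put
\begin{align}
Y_N=V,\qquad Y_{s-1}=Y_s[n_s]^{\theta_{s-1}},\quad s=N,\ldots,2.\label{eqn:descent}
\end{align}
Then $Y_s\subseteq V_{S_s}$, where $S_s=\{n_1,\ldots,n_s\}$. The third lemma says that coding across files which is visible late in this sequence was already visible at every earlier stage.

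\begin{lemma}[Persistence]\label{lem:persist}
In every sequence (\ref{eqn:descent}), $\Delta(Y_s)-\Gamma(Y_s)\leq\Delta(Y_t)$ whenever $s<t$.
\end{lemma}

\begin{proof}
Let $\theta=\max\{\theta_s,\ldots,\theta_{t-1}\}$, and choose $u\in\{s,\ldots,t-1\}$ with $\theta_u=\theta$. For $n\in S_t$ define
\[
P_{kn}=\pi_n(A_k\cap Y_t),\qquad\phi_n=\max_{U\subseteq V_n}\Big(\frac1K\sum_k|U\cap P_{kn}|-\theta|U|\Big).
\]
For $T\subseteq Y_t$ we have $\pi_n(T\cap A_k)\subseteq\pi_nT\cap P_{kn}$. Therefore
\begin{align}
h_\theta(T)-h_\theta(T[n])=\frac1K\sum_k|\pi_n(T\cap A_k)|-\theta|\pi_nT|\leq\phi_n.\label{eqn:phi}
\end{align}
Let $U$ be the direct sum of subspaces attaining the $\phi_n$. The space $P_k=\bigoplus_nP_{kn}$ contains $A_k\cap Y_t$, with normalized codimension $\Gamma(A_k\cap Y_t)$. Hence
\[
\sum_{n\in S_t}\phi_n=\frac1K\sum_k|U\cap P_k|-\theta|U|\leq h_\theta(U\cap Y_t)+\Delta(Y_t)\leq\Psi_\theta(Y_t)+\Delta(Y_t).
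\]

Consider a step from $Y_i$ to $Y_{i-1}$ with $s<i\leq t$. By (\ref{eqn:phi}), passing from $Y_i$ to $Y_i[n_i]$ lowers each of $\Psi_\theta$ and $h_\theta$ by at most $\phi_{n_i}$. Passing on to $Y_{i-1}$ does not change $\Psi_\theta$, since $Y_{i-1}\supseteq Y_i[n_i]^\theta$. It does not lower $h_\theta$ either: it does not lower $h_{\theta_{i-1}}$, it does not increase the dimension, and $\theta_{i-1}\leq\theta$.

Follow $\Psi_\theta$ from $Y_t$ to $Y_u$, where $\Psi_\theta(Y_u)=h_\theta(Y_u)$. Then follow $h_\theta$ from $Y_u$ to $Y_s$. This gives
\[
h_\theta(Y_s)\geq\sum_{n\in S_s}\phi_n-\Delta(Y_t).
\]
By (\ref{eqn:GD}) and (\ref{eqn:phi}), it follows that
\[
\Delta(Y_s)-\theta\,\Gamma(Y_s)=\sum_{n\in S_s}\big(h_\theta(Y_s)-h_\theta(Y_s[n])\big)-h_\theta(Y_s)\leq\Delta(Y_t).
\]
The lemma follows because $\theta\leq1$ and $\Gamma\geq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:outer}}

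For $s\in I_N$ define
\[
L_s(Y)\triangleq\frac{r_s|Y|+r_s'h_q(Y)}s,\qquad D_s(Y)\triangleq\rho(Y)-L_s(Y).
\]
Since $\rho(V)\leq R$ and $\alpha(V)\geq N-M$, it suffices to prove $D_N(V)\geq-\frac32\epsilon N^2$.

\medskip\noindent\emph{Step 1: one stage of the recursion.} Let $Y\subseteq V_S$, where $S$ has $s\geq2$ elements. Take $n\in S$, and write $Y'=Y[n]$ and $\eta=\eta_{s-1}$. Let $\lambda_j$ and $v_j$ be the slopes and dimensions given by Lemma \ref{lem:HN} for $Y'$. Because $\eta\geq q$, we have $(\min\{\lambda_j,\eta\}-q)(\lambda_j-q)\geq0$. Thus
\[
\int_0^\eta h_q(Y'^\theta)\,d\theta=\sum_jv_j\min\{\lambda_j,\eta\}(\lambda_j-q)\geq q\,h_q(Y').
\]
For $\theta\leq\eta$, write $\rho(Y'^\theta)=L_{s-1}(Y'^\theta)+D_{s-1}(Y'^\theta)$. For $\theta>\eta$ we have $(Y'^\theta)^\eta=Y'^\theta$, so (\ref{eqn:stop}) applies with $s-1$ files. Substituting in (\ref{eqn:step}),
\begin{align}
\rho(Y)\geq\alpha(Y)-\alpha(Y')+\frac{r_{s-1}\alpha(Y')+qr_{s-1}'h_q(Y')}{s-1}+\int_0^\eta D_{s-1}(Y'^\theta)\,d\theta-\epsilon_s,\label{eqn:one}
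\end{align}
where $\epsilon_s=\epsilon(s-1)+(1-\eta_{s-1})\epsilon N^2$.

Now average over $n\in S$. By (\ref{eqn:GD}), the averages of $\alpha(Y')$ and $|Y'|$ are
\[
\frac{(s-1)\alpha(Y)-\Delta(Y)}s\qquad\text{and}\qquad\frac{(s-1)|Y|-\Gamma(Y)}s.
\]
From $r_s=q(1+r_{s-1})$ we get $r_s'=1+r_{s-1}+qr_{s-1}'$ and $r_s-qr_s'=-q^2r_{s-1}'$. With these identities, the terms in $\alpha(Y)$ and $|Y|$ in the average of (\ref{eqn:one}) add up to $L_s(Y)$. We are left with
\begin{align}
D_s(Y)\geq c_s\Delta(Y)+b_s\Gamma(Y)+\frac1s\sum_{n\in S}\int_0^{\eta_{s-1}}D_{s-1}\big(Y[n]^\theta\big)\,d\theta-\epsilon_s,\label{eqn:rec}
\end{align}
where $b_s=\frac{q^2r_{s-1}'}{s(s-1)}\geq0$. By (\ref{eqn:binom}),
\begin{align}
s(s-1)(b_s+c_s)=\sum_{i=1}^s\big(1-q^i-i(1-q)q^{i-1}\big)\geq0.\label{eqn:bc}
\end{align}

\medskip\noindent\emph{Step 2: summing the stages.} In (\ref{eqn:descent}), choose the ordering uniformly and each $\theta_s$ uniformly on $[0,\eta_s]$, all independently. From here on $\E$ refers to these choices. Apply (\ref{eqn:rec}) to $Y_s$, take expectations, and multiply by $\omega_s$. Since $\omega_s\eta_{s-1}=\omega_{s-1}$ and $\omega_N=1$, the sum over $s$ telescopes. For a subspace $Y$ of one file, (\ref{eqn:step}) gives $\rho(Y)\geq\alpha(Y)=L_1(Y)$, so $D_1(Y_1)\geq0$. Also
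\[
\sum_{s=2}^N\omega_s\epsilon_s\leq\tfrac12\epsilon N^2+\epsilon N^2\sum_{s=2}^N(\omega_s-\omega_{s-1})\leq\tfrac32\epsilon N^2.
\]
Therefore
\begin{align}
D_N(V)\geq\sum_{s=2}^N\omega_s\,\E\big[c_s\Delta(Y_s)+b_s\Gamma(Y_s)\big]-\tfrac32\epsilon N^2.\label{eqn:sum}
\end{align}

\medskip\noindent\emph{Step 3: the sum is nonnegative.} The bracket in (\ref{eqn:sum}) is at least $c_s\Delta(Y_s)$. By (\ref{eqn:bc}), it is also at least $c_s(\Delta(Y_s)-\Gamma(Y_s))$. We use the first bound when $c_s>0$ and the second when $c_s\leq0$.

If the prefetching is file-by-file, then $\Delta(Y_N)=0$, and Lemma \ref{lem:persist} gives $\Delta(Y_s)\leq\Gamma(Y_s)$ for all $s$. Every bracket is then nonnegative.

Suppose instead that $q$ is admissible. If no $c_s$ is positive, then all of them vanish and we are done. Otherwise put
\[
m=\min\{\E\Delta(Y_t):c_t>0\}\geq0.
\]
The sequence $iq^{i-1}$ is unimodal and starts at $1$. Hence, once $s-r_s'=\sum_{i\leq s}(1-iq^{i-1})$ is positive, it stays positive as $s$ increases. Every index $s$ with $c_s\leq0$ is thus smaller than every index $t$ with $c_t>0$. For such $s$, Lemma \ref{lem:persist} gives $\E[\Delta(Y_s)-\Gamma(Y_s)]\leq m$. So, whatever the sign of $c_s$, the expected bracket is at least $c_sm$. The sum in (\ref{eqn:sum}) is therefore at least $m\sum_s\omega_sc_s\geq0$. \qed

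\section{Proof of the Two-File Bound}\label{sec:two}

Under uncoded prefetching each symbol is stored by an integer number of users, which is why the tradeoff (\ref{eqn:YMA}) has corners. The next lemma finds such integers for arbitrary subspaces. They are the degrees of a reduced polynomial basis in the sense of Forney \cite{Forney}. Dimensions in this section are not normalized.

\begin{lemma}\label{lem:plotkin}
Let $A_1,\ldots,A_K,B_1,\ldots,B_K$ be subspaces of $\F^F$ with $A_j\cap B_j=0$ for every $j$. There are integers $e_1,\ldots,e_F\in\{0,\ldots,K\}$ such that
\[
\sum_ie_i=\sum_k(F-\dim A_k),\qquad\sum_{j,k}\dim(A_k\cap B_j)\leq\sum_ie_i(K-e_i).
\]
\end{lemma}

\begin{proof}
Extending the field changes none of these dimensions, so assume that it contains distinct elements $x_1,\ldots,x_K$. Let $P_e$ be the space of polynomials $f$ of degree less than $e$, with coefficients in $\F^F$, such that $f(x_k)\in A_k$ for all $k$. Let $P_e^j\subseteq P_e$ consist of those with coefficients in $B_j$. By Lagrange interpolation,
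\begin{align}
\dim P_K=\sum_k\dim A_k,\qquad\dim P_K^j=\sum_k\dim(A_k\cap B_j).\label{eqn:lagrange}
\end{align}

Let $\mathcal L_e\subseteq\F^F$ be the space of coefficients of $x^e$ in members of $P_{e+1}$. Its dimension is $\ell_e=\dim P_{e+1}-\dim P_e$. Multiplication by $x$ shows that $\mathcal L_e\subseteq\mathcal L_{e+1}$, and the multiples of $\prod_k(x-x_k)$ show that $\mathcal L_K=\F^F$. We can thus choose polynomials $f_i\in P_{e_i+1}$ of degrees $e_i\leq K$, $i\in I_F$, such that for each $e$ the leading coefficients of those with $e_i\leq e$ form a basis of $\mathcal L_e$. By induction on $e$, the polynomials $x^af_i$ with $a+e_i\leq e$ span $P_{e+1}$. Moreover,
\[
\sum_i(K-e_i)=\sum_{e=0}^{K-1}\ell_e=\dim P_K,
\]
which is the first claim.

Let $G_e(x)$ be the $F\times\ell_e$ matrix with columns $f_i$, $e_i\leq e$, and put $z_{je}=\ell_e-\operatorname{rank}G_e(x_j)$. The leading coefficients of the columns are independent, so some $\ell_e\times\ell_e$ minor is a nonzero polynomial of degree $\sum_{i:e_i\leq e}e_i$. After constant column operations, $z_{je}$ columns vanish at $x_j$. The minor therefore vanishes at $x_j$ to order at least $z_{je}$, and
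\begin{align}
\sum_jz_{je}\leq\sum_{i:e_i\leq e}e_i.\label{eqn:minor}
\end{align}

Evaluation at $x_j$ maps $P_{e+1}$ onto the column space of $G_e(x_j)$. Hence the quotient
\[
\{f\in P_{e+1}:f(x_j)=0\}\big/(x-x_j)P_e
\]
has dimension $z_{je}$. Since $A_j\cap B_j=0$, every member of $P_{e+1}^j$ vanishes at $x_j$. The induced map from $P_{e+1}^j$ to the quotient has kernel $(x-x_j)P_e^j$. Thus $\dim P_{e+1}^j-\dim P_e^j\leq z_{je}$. Summing over $j$ and $e=0,\ldots,K-1$, and using (\ref{eqn:lagrange}) and (\ref{eqn:minor}), gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The coefficients of $M$ in (\ref{eqn:two1}) and (\ref{eqn:two2}) are positive, so we may take $MF$ to be the largest rank of a cache. By storing extra symbols, we may assume that every $A_k$ has codimension exactly $MF$ in $V$.

Fix $n\in\{1,2\}$. Let $\tilde B_j$ be the kernel of the transmission when user $j$ requests file $n$ and all other users request the other file. Decodability at user $j$ gives $A_j\cap\tilde B_j\cap V_n=0$. For $k\neq j$, decodability gives $A_k\cap\tilde B_j\subseteq V_n$, and this intersection has dimension at least $(2-M-R)F$.

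Apply Lemma \ref{lem:plotkin} to the subspaces $A_k\cap V_n$ and $\tilde B_j\cap V_n$, for both values of $n$. Since $\dim(A_k\cap V_1)+\dim(A_k\cap V_2)\leq\dim A_k$, we obtain $2F$ integers $e_i$ with
\[
\sum_ie_i\geq KMF,\qquad2K(K-1)(2-M-R)F\leq\sum_ie_i(K-e_i).
\]
The bound $e_i(K-e_i)\leq t_0(K-t_0)$ gives (\ref{eqn:two1}). For integers $e$ and $t$ we have $(e-t)(e-t-1)\geq0$, that is,
\[
e(K-e)\leq t(t+1)-(2t+1-K)e.
\]
If $t\geq t_0$, then $2t+1-K\geq0$, and therefore
\[
2K(K-1)(2-M-R)\leq2t(t+1)-(2t+1-K)KM.
\]
This is (\ref{eqn:two2}). Equality holds in (\ref{eqn:two1}) at $\mathsf C_{t_0}$ and $\mathsf U_{t_0}$, and in (\ref{eqn:two2}) at $\mathsf U_t$ and $\mathsf U_{t+1}$. Memory sharing achieves the segments between these points. Finally, by (\ref{eqn:TC}) the memory of $\mathsf C_{t_0}$ is at most $1/2+1/4$.
\end{proof}

\section{Conclusion}\label{sec:con}

For linear codes and an unbounded number of users, two schemes account for the optimal tradeoff outside a memory window of bounded length. Uncoded prefetching is optimal above the window, and its transpose, which has uncoded delivery, is optimal below it. In this limit, therefore, partial decomposition or any other linear construction can improve on the better of the two only inside the window, and only by $O(N^{-1/2})$.

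Three questions remain open. The first is the exact rate inside the window for $N\geq3$. The second is the two-file linear tradeoff for finite $K$ to the left of $\mathsf C_{t_0}$; transposition is of little help here, since it reduces $K$ users to about $\log_NK$. The third is whether codes that are nonlinear in both phases can do better in the limit. None of our outer bounds applies to such codes.

\section*{Appendix: Proof of Lemma \ref{lem:adm}}

Put $p=1-q$ and $M=Np$. If $q\leq1/2$, then $iq^{i-1}\leq1$ for all $i$, so every $c_s$ is nonnegative. It remains to treat $p<1/2$ and $M\geq\sqrt N+13$.

Let $x=N-4/p=(M-4)/p$. Since $M-4\geq\sqrt N\geq N/M=1/p$, we have $x\geq p^{-2}\geq r_s'$ for all $s$, and $4<x<N$. From $r_s\leq q/p$ we get $\eta_s\leq qs/(s-1)$ for $s\geq2$. Hence the sequence $\nu_s=\omega_s(s-1)q^s$, $2\leq s\leq N$, is nondecreasing.

The function $\chi(y)=q^{-3y/4}/(y(y-1)^2)$ is log-convex for $y>1$. Using $1/q\geq e^p$ and $p(x-2)\geq M-5$,
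\[
\frac{\chi(x)}{\chi(2)}\geq\frac2{N^3}\exp\Big(\frac34(\sqrt N+8)\Big)\geq1.
\]
The last inequality is equivalent to $4\ln N-\sqrt N\leq8+\frac43\ln2$. It holds because the left side is largest at $N=64$, where it is less than $8.7$. By log-convexity, $\chi(s)\leq\chi(x)$ for $2\leq s\leq x$, and $\chi(s)\geq\chi(x)$ for $s\geq x$.

Let $\kappa=\nu_{\lceil x\rceil}\chi(x)$. Then $(\nu_s\chi(s)-\kappa)(s-x)\geq0$ for $2\leq s\leq N$, and so
\begin{align*}
\sum_{s=2}^N\omega_sc_s\geq\sum_{s=2}^N\frac{\omega_s(s-x)}{s(s-1)}
&=\sum_{s=2}^N\nu_s\chi(s)q^{-s/4}(s-x)\\
&\geq\kappa q^{-N/4}\sum_{j=0}^{N-2}q^{j/4}\Big(\frac4p-j\Big)\geq0.
\end{align*}
The last step holds because a truncated geometric distribution with ratio $q^{1/4}$ has mean at most $1/(q^{-1/4}-1)\leq4/p$. Thus $q$ is admissible.

For the second statement, $\Phi(\mu_N)\geq\Phi(N/2)=1-2^{-N}$. The bound $\Phi(\mu_N)\geq\sqrt N-15$ is trivial for $N\leq225$. For larger $N$ we have $\mu_N=\sqrt N+13$, so $\sqrt N-13\leq N/\mu_N\leq\sqrt N$, and
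\[
\Phi(\mu_N)=\Big(\frac N{\mu_N}-1\Big)\Big(1-\Big(1-\frac{\mu_N}N\Big)^N\Big)\geq\sqrt N-14-\sqrt Ne^{-\mu_N}\geq\sqrt N-15.
\]
This completes the proof. \qed

\end{document}
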